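# Lower Bounds for Relaxed Variable Metric Primal-Dual Fixed-Point Algorithms with Image-Independent Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much variable metrics and relaxation can accelerate the primal-dual fixed-point algorithm for total variation (TV) restoration of a square image with $N$ pixels. The primal metrics may be dense, the relaxation parameters are arbitrary, and all parameters may change at every step, but none may depend on the image. The algorithm starts at an exact solution for a nearby image, and its worst-case error is measured relative to the change in the data. One iteration brings this ratio arbitrarily close to $1/2$. For anisotropic TV with diagonal dual metrics and an invertible local averaging blur, we prove that reaching any fixed ratio below $1/2$ requires $\Omega(N/\log^{3/2}N)$ iterations. For denoising, constant scalar stepsizes need only $O(N)$. For isotropic TV, no number of iterations gives a ratio below $1/2$. For general separable penalties, with diagonal dual metrics and parameters independent of the penalty, we also show that the $O(1/k)$ ergodic rate of Huang, Tang, Wen and Li has the optimal order. Their linear rate for strongly convex–concave problems is optimal up to an asymptotic factor of two in the number of iterations.

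**Keywords:** primal-dual; variable metric; total variation; lower bound; polynomial method

**MSC:** 65K05; 68Q25; 68U10; 90C25

## 1. Introduction

This paper concerns iterative methods for the problem

$$\min_{x\in H} f(x)+h(Lx). \tag{1}$$

Here $L:H\to G$ is a bounded linear map between real Hilbert spaces, $f$ is convex with a $\frac1\beta$-Lipschitz gradient, and $h$ is proper, convex and lower semicontinuous. Our main example is the restoration model [2]

$$\min_{x\in\mathbb R^N}\frac12\|Ax-b\|^2+\mu\|x\|_{TV}, \tag{2}$$

in which $b$ is an image with $N=n^2$ pixels, $A$ is a blur and $\mu>0$. We write $\Omega$ for the set of saddle points $(v^*,x^*)$ of

$$K(v,x)=f(x)+\langle Lx,v\rangle-h^*(v).$$

The primal-dual fixed-point algorithm PDFP$^2$O, also called PAPC, was introduced in [3–5]. Matrix metrics were added in [6,7] and dynamic stepsizes in [8]. Huang, Tang, Wen and Li [1] combined variable metrics with over-relaxation in the algorithm Rv_PDFP$^2$O. They obtained an $O(1/k)$ ergodic rate and, under stronger assumptions, a linear rate. Their experiments on (2) use the primal metric $A^*A+\zeta L^*L$, which is inverted by the FFT. Like the preconditioners in [9,10], this metric is built from $A$ and $L$ and does not depend on the image. Local rates of primal-dual methods were analyzed in [11]. Ye et al. [12] improved such rates for TV by adapting the metric to the active set of the image.

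We ask how much a better sequence of image-independent metrics could gain. The lower bounds known to us do not answer this question. Those in [13–15] concern methods that access the relevant matrix through matrix–vector products, whereas the metric in [1] inverts an operator involving $L^*L$ and connects all pixels in one step. The bounds for proximal oracles in [16] use nonseparable functions with hidden directions. In (2), both $L$ and $h$ are fixed and known in advance.

Table 1 lists our results. The quantity $E$, defined in (7), is the worst-case local ratio of the error to the change in the data, after a start from an exact solution for a nearby image. The value $1/2$ is a natural threshold, since it can be approached in one iteration.

**Table 1.** Bounds after $k$ iterations. The lower bounds allow arbitrary primal metrics, relaxation and averaging. All parameters are independent of the image in the first two rows, and of $h$ in the last two.

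| Problem | Dual metrics | Lower bound | Upper bound |
|---|---|---|---|
| Anisotropic TV denoising, $N\to\infty$ | diagonal | $E\le\frac14$ needs $k=\Omega(N/\log^{3/2}N)$ | $k=36N$ suffices, with scalar steps |
| Isotropic TV denoising, $n\ge3$ | arbitrary | $E\ge\frac12$ for every $k$ | $\inf E=\frac12$ for $k=1$ |
| Separable $h$ | diagonal | gap $\Omega(1/k)$ | $O(1/k)$ [1,5] |
| Separable $h$, $h^*$ $\tau$-strongly convex, $\nabla^2f=I$, $\lVert L\rVert=1$ | diagonal | factor $1-2\sqrt\tau+O(\tau)$ | $1-\sqrt\tau+O(\tau)$ [1] |

The first row is the main result, and its lower bound extends to deblurring and to block-diagonal dual metrics. The proof rests on the fact that the linearized iterates are polynomials of low degree in the indicators of the flat edges. An accurate iterate must decide whether two large flat regions are connected, and we show that this requires a polynomial of almost linear degree.

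Section 2 fixes the notation and describes the earlier ideas that we use. Section 3 proves the main theorem and compares the rates in [1] with lower bounds. Section 4 treats isotropic TV and gives two examples concerning the hypotheses. Section 5 concludes.

## 2. Preliminaries and Related Work

A *metric* is a bounded, self-adjoint, positive definite operator with bounded inverse. For a metric $P$, the point $v=\operatorname{prox}^P_{h^*}(z)$ is characterized by $P(z-v)\in\partial h^*(v)$. With $u^j=(v^j,x^j)$, the algorithm Rv_PDFP$^2$O of [1] reads

$$\begin{cases}
\tilde v^{j+1}=\operatorname{prox}^{P_j}_{h^*}\Big(v^j+P_j^{-1}L\big(x^j-Q_j^{-1}(\nabla f(x^j)+L^*v^j)\big)\Big),\\
\tilde x^{j+1}=x^j-Q_j^{-1}\big(\nabla f(x^j)+L^*\tilde v^{j+1}\big),\\
u^{j+1}=(1-\rho_j)u^j+\rho_j(\tilde v^{j+1},\tilde x^{j+1}).
\end{cases}\tag{3}$$

A *schedule* $\mathcal S$ of length $k\ge1$ consists of metrics $P_j,Q_j$ and real numbers $\rho_j$ for $0\le j<k$, together with fixed weights that define an output $X$ as an affine combination of $x^0,\dots,x^k,\tilde x^1,\dots,\tilde x^k$. Last iterates and ergodic averages are examples. None of the stepsize or monotonicity conditions of [1] is imposed.

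In (2), the pixels are the vertices of the periodic grid $\mathbb Z_n^2$, $n\ge3$, and

$$(Lx)_{ij}=(x_{i+1,j}-x_{ij},\;x_{i,j+1}-x_{ij}).$$

Thus $L$ has one row for each of the $2N$ edges, and $\|L\|^2\le8$. Anisotropic TV corresponds to $h=\mu\|\cdot\|_1$, for which $h^*$ is the indicator of the box $[-\mu,\mu]^{2N}$. Isotropic TV corresponds to $h(y)=\mu\sum_{i,j}\|y_{ij}\|_2$.

We always take $A$ invertible, so (2) has a unique solution $x^*(b)$. The set $\Omega=\Omega(b)$ is described by

$$L^*v=A^*(b-Ax),\qquad Lx\in\partial h^*(v). \tag{4}$$

Since $K(v,x^*)\le K(v^*,x^*)$ and $x^*$ minimizes the quadratic $K(v^*,\cdot)$,

$$K(v^*,x)-K(v,x^*)\ge\tfrac12\|A(x-x^*)\|^2\qquad\text{for all }(v,x). \tag{5}$$

For two images $b^0,b$, put $\Delta b=b-b^0$ and $\Delta x=x^*(b)-x^*(b^0)$. Then (4) and the monotonicity of $\partial h^*$ give

$$\langle A\Delta x,\Delta b-A\Delta x\rangle\ge0. \tag{6}$$

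Let $X(b,u^0)$ be the output of $\mathcal S$ for the image $b$ and the starting point $u^0$. The *local error ratio* of $\mathcal S$ is

$$E(\mathcal S)=\sup_{b^0}\ \sup_{u^0\in\Omega(b^0)}\ \limsup_{b\to b^0}\frac{\|A(X(b,u^0)-x^*(b))\|}{\|b-b^0\|}. \tag{7}$$

The schedule is fixed before the suprema are taken. It may depend on $n$, $A$ and $\mu$ in any way, but not on the image or the starting point.

Inequality (6) is equivalent to $\|A\Delta x-\frac12\Delta b\|\le\frac12\|\Delta b\|$. One step with $Q_0=2A^*A$ and $P_0=\omega I$ gives

$$\tilde x^1=x^0+\tfrac12A^{-1}\Delta b+O(\|\Delta b\|/\omega).$$

Hence there are schedules of length one with $E\le\frac12+O(1/\omega)$.

### Related Work

We use two known estimates. First, let $Q_j=\gamma^{-1}I$, $P_j=\omega I$ and $\rho_j=1$, where $0<\gamma\le\beta$ and $\omega>\gamma\|L\|^2$. Summing [1, Lemma 2] (see also [5]) shows that the average $(\bar v^k,\bar x^k)$ of $u^1,\dots,u^k$ satisfies

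$$K(v^*,\bar x^k)-K(\bar v^k,x^*)\le\frac1{2k}\Big(\frac1\gamma\|x^0-x^*\|^2+\omega\|v^0-v^*\|^2\Big) \tag{8}$$

for every $(v^*,x^*)\in\Omega$. Second, Bernstein's inequality states that a complex trigonometric polynomial $\varphi$ of degree at most $d$ satisfies $\|\varphi'\|_\infty\le d\|\varphi\|_\infty$.

Several ideas below come from earlier work.

- Arjevani and Shamir [17] derived lower bounds by viewing the iterates of oblivious methods as polynomials in the problem parameters. Polynomials in Boolean variables play the same role in quantum query complexity [18].
- Ambainis et al. [19] encoded walks of bounded height in a grid and proved a quantum lower bound $\Omega(n^{2-\epsilon})$ for grid connectivity. Our encoding follows that idea. We need a bound on polynomial degree, which their query bound does not imply.
- The last step of Lemma 2 is a form of the comparison between spectral sensitivity and approximate degree due to Aaronson et al. [20]. The weight in that lemma is modeled on the binary tree mechanism of differential privacy [21], and its Fourier positivity argument is familiar from lattice Gaussians [22].
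- Section 3.3 combines Nesterov's chain [13] with the device of hiding a parity along a chain [23].

## 3. Lower Bounds for Image-Independent Metrics

### 3.1. Lower Bound Analysis

In this subsection we consider anisotropic TV under the following assumptions.

**(H1)**: $A$ is an invertible periodic convolution whose kernel is nonnegative, has sum one, and is supported in $\{-r,\dots,r\}^2$.

**(H2)**: Each $P_j$ is block diagonal with respect to a partition of the edges into sets of at most $B$ elements. The partition may depend on $j$.

Denoising is the case $r=0$, and diagonal dual metrics are the case $B=1$. A square average kernel of odd side length satisfies (H1) when that length is coprime to $n$, as it is in the experiments of [1].

We begin with an observation that applies to both kinds of TV. If $b=b^0$ and $u^0\in\Omega(b^0)$, then (3) is stationary, and the argument of the $j$th proximity operator is

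$$z_j=v^0+P_j^{-1}Lx^0.$$

Suppose that this operator has a Jacobian $J_j$ at $z_j$ for each $j$. All other operations in (3) are jointly linear in the iterates and $b$. By the chain rule, the Jacobian of $b\mapsto AX(b,u^0)$ at $b^0$ is

$$R=R(J_0,\dots,J_{k-1}), \tag{9}$$

where the function $R$ depends only on $\mathcal S$, $A$ and $L$, and is affine in each $J_j$ separately.

**Lemma 1.** *Suppose that (H1) and (H2) hold. For a set $Z$ of pixels, let $D$ be the diagonal $0$–$1$ matrix that selects the edges with both ends in $Z$. Let $\Pi_Z$ be the orthogonal projector onto $A\ker(DL)$. There is a matrix polynomial $\mathcal R$, independent of $Z$ and of degree at most $kB$ in the diagonal entries of $D$, such that*

$$\|\mathcal R(D)-\Pi_Z\|\le E(\mathcal S)\qquad\text{for every }Z.$$

**Proof.** Let $x^0$ vanish on $Z$ and take distinct positive values elsewhere. Then $Lx^0$ vanishes exactly on the selected edges. Put

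$$v^0=\mu\operatorname{sign}(Lx^0),\qquad b^0=Ax^0+(A^*)^{-1}L^*v^0,$$

with $\operatorname{sign}0=0$. By (4), $u^0\in\Omega(b^0)$. On the selected edges $v^0$ lies strictly inside $[-\mu,\mu]$, and on the other edges $Lx^0\ne0$. Therefore, for all sufficiently small $\dot v$ and $\dot y$,

$$D\dot v=\dot v,\quad D\dot y=0\quad\Longrightarrow\quad Lx^0+\dot y\in\partial h^*(v^0+\dot v). \tag{10}$$

Put $J_j=(DP_jD)^\dagger P_j$, where $\dagger$ denotes the pseudoinverse. Then $DJ_j=J_j$ and $DP_j(I-J_j)=0$. By (10),

$$\operatorname{prox}^{P_j}_{h^*}(z_j+\dot z)=v^0+J_j\dot z$$

for small $\dot z$. By (H2), each entry of $J_j$ is a function of at most $B$ diagonal entries of $D$. These entries are Boolean, so the function is a polynomial of degree at most $B$. Substitution in (9) defines $\mathcal R(D)$ and gives the degree bound.

Now let $b=b^0+g$, and define $\dot x\in\ker(DL)$ by $A\dot x=\Pi_Zg$. The vector $A^*(g-A\dot x)$ is orthogonal to $\ker(DL)$. It therefore equals $L^*\dot v$ for some $\dot v=D\dot v$ that depends linearly on $g$. For small $g$, (4) and (10) show that $(v^0+\dot v,x^0+\dot x)\in\Omega(b)$. Hence $b\mapsto Ax^*(b)$ has Jacobian $\Pi_Z$ at $b^0$, and the upper limit in (7) equals $\|\mathcal R(D)-\Pi_Z\|$. □

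The next lemma shows that the parity of the endpoint of a walk is hard to approximate even when the walk stays in a very narrow strip. For $y\in\{0,1\}^{2M}$, write

$$s_i=y_{2i-1}-y_{2i},\qquad S_t=s_1+\dots+s_t,\qquad S_0=0,\qquad \chi(y)=(-1)^{S_M}.$$

**Lemma 2.** *Let $\ell\ge2$ be an integer, $1\le M<2^\ell$, $w\ge3\ell^{3/2}$ and $\delta>0$. Put $Y=\{y:\max_t|S_t|\le w\}$. If a real polynomial $p$ satisfies $|p|\le1$ on $\{0,1\}^{2M}$ and $\chi p\ge\delta$ on $Y$, then*

$$\deg p\ge\tfrac23\delta M.$$

**Proof.** *(1) A measure concentrated on $Y$.* Let $\Lambda$ be the matrix whose rows are the indicators of the dyadic intervals $\{c2^d+1,\dots,(c+1)2^d\}$ contained in $\{1,\dots,M\}$. Each index lies in at most $\ell$ of these intervals, and each set $\{1,\dots,t\}$ is a disjoint union of at most $\ell$ of them. Define a probability measure on the cube by

$$\nu(y)\propto\exp\big(-\|\Lambda s\|^2/(2\ell)\big).$$

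Let $\Xi(z)$ be the mean of $\exp(-\|\Lambda s-z\|^2/(2\ell))$ over uniform $y$. For uniform $y$, the $s_i$ are independent with characteristic function $\cos^2(\cdot/2)$. If $W$ is a centered Gaussian vector with covariance $I/\ell$, then

$$\Xi(z)=\mathbb E_W\Big[e^{-\mathrm i\langle W,z\rangle}\prod_{i=1}^M\cos^2\frac{(\Lambda^*W)_i}{2}\Big]\le\Xi(0).$$

Completing the square gives, for every vector $\xi$,

$$\mathbb E_\nu\, e^{\langle\xi,\Lambda s\rangle}=e^{\ell\|\xi\|^2/2}\,\frac{\Xi(\ell\xi)}{\Xi(0)}\le e^{\ell\|\xi\|^2/2}. \tag{11}$$

The law of $s$ is symmetric, so expanding (11) to second order yields

$$\mathbb E_\nu\langle\xi,\Lambda s\rangle^2\le\ell\|\xi\|^2. \tag{12}$$

Each $S_t$ equals $\langle\xi,\Lambda s\rangle$ for some $\xi$ with $\|\xi\|^2\le\ell$. By (11), Chernoff's bound and a union bound,

$$\nu(Y^c)\le2M e^{-w^2/(2\ell^2)}\le2^{\ell+1}e^{-9\ell/2}<\frac1{400}. \tag{13}$$

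*(2) The effect of flipping one bit.* We regard functions on the cube as vectors with the standard inner product. Let $F_j$ be the operator that flips the $j$th bit, and let $\psi=\sqrt\nu$. A flip replaces $s$ by $s\pm e_i$ for one fixed $i$. Since $\|\Lambda e_i\|^2\le\ell$, it increases $\|\Lambda s\|^2$ by at most $2|\langle\Lambda e_i,\Lambda s\rangle|+\ell$. By (12), the $\nu$-mean of this bound is at most $3\ell$. Jensen's inequality gives

$$\langle\psi,F_j\psi\rangle=\mathbb E_\nu\frac{F_j\psi}{\psi}\ge e^{-3/4}.$$

Let $\psi_Y=\psi\mathbf 1_Y$. By (13), $\|\psi-\psi_Y\|\le1/20$, so

$$\langle\psi_Y,F_j\psi_Y\rangle\ge e^{-3/4}-\tfrac1{10}>\tfrac13.$$

With $F=\sum_{j=1}^{2M}F_j$, we obtain

$$\langle\psi_Y,F\psi_Y\rangle\ge\tfrac23M. \tag{14}$$

*(3) The degree bound.* Let $\hat p$ be the operator of multiplication by $p$, and put

$$\varphi(\theta)=(\chi\psi_Y)^{\mathsf T}\,e^{-\mathrm i\theta F/2}\,\hat p\,e^{\mathrm i\theta F/2}\,\psi_Y.$$

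The exponentials are unitary, so $|\varphi|\le1$. Let $C_j$ denote multiplication by $(-1)^{y_j}$. It anticommutes with $F_j$ and commutes with the other flips, whence

$$e^{-\mathrm i\theta F/2}C_je^{\mathrm i\theta F/2}=C_j(\cos\theta\, I+\mathrm i\sin\theta\,F_j).$$

The operator $\hat p$ is a linear combination of products of at most $\deg p$ of the $C_j$. Thus $\varphi$ is a trigonometric polynomial of degree at most $\deg p$, and Bernstein's inequality gives $|\varphi'(0)|\le\deg p$.

On the other hand, summing over ordered pairs of neighbors in the cube,

$$\varphi'(0)=\frac{\mathrm i}2\sum_{y\sim y'}\psi_Y(y)\psi_Y(y')\,\chi(y)\big(p(y)-p(y')\big).$$

Neighbors have opposite values of $\chi$. Hence $\chi(y)(p(y)-p(y'))\ge2\delta$ whenever both lie in $Y$. By (14), $|\varphi'(0)|\ge\frac23\delta M$. □

We next fold a long strip into a thin band of the image. Let $\Gamma(m,T)$ be the rectangular grid graph with $T$ cross-sections of $m$ vertices each, together with two terminals. One terminal is adjacent to all vertices of the first cross-section, and the other to all vertices of the last.

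**Lemma 3.** *Let $q$ be odd, $q(m+1)\le n$ and $2m+4\le a\le n-3$. Put $n_1=\lfloor(n-a-1)/2\rfloor$. Let $U$ consist of the rows $1-n_1,\dots,0$, and let $V$ consist of the rows $a+1,\dots,a+n_1$. For some $T\ge q(a-2m-3)$, one can assign disjoint connected sets of pixels to the vertices of $\Gamma(m,T)$ so that the terminals receive $U$ and $V$, and two sets are adjacent exactly when their vertices are.*

**Proof.** For $1\le c\le q$, let lane $c$ be the rectangle with rows $m+2,\dots,a-m-1$ and columns $(c-1)(m+1)+1,\dots,c(m+1)-1$. For odd $c<q$, join lanes $c$ and $c+1$ at the bottom by the nested paths

$$\big\{(i,j):\ i\ge a-m-1,\ \ \max\{i-(a-m-1),\,|j-c(m+1)|\}=d\big\},\qquad d=1,\dots,m.$$

For even $c<q$, join them at the top by the images of these sets under $i\mapsto a+1-i$. Extend lane $1$ upward to row $1$, and lane $q$ downward to row $a$.

Each path contains one pixel from the end row of each of the two lanes it joins. Two paths of the same turn are adjacent exactly when their values of $d$ are consecutive. We let each turn form one cross-section, with one vertex per path. Every remaining row of a lane forms one cross-section, with one vertex per pixel.

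The column between two lanes is used only in their common turn, and column $n$ is unused in rows $1,\dots,a$. Rows $1$ and $a$ are used only by the two extensions. At least one unused row separates $V$ from $U$ across the periodic boundary. Hence there are no further adjacencies. The number of cross-sections is

$$q(a-2m-2)-(q-1)+2(m+1)\ge q(a-2m-3).\qquad\square$$

We can now prove the main result.

**Theorem 1.** *For every $\varepsilon\in(0,\frac12)$ and $r\ge0$ there is $n_0=n_0(\varepsilon,r)$ with the following property. Consider (2) with anisotropic TV, any $\mu>0$, $n\ge n_0$, and $A$ satisfying (H1). If a schedule $\mathcal S$ of length $k$ satisfies (H2) and $E(\mathcal S)\le\frac12-\varepsilon$, then*

$$k\ge\frac{\varepsilon^2}{2000\,B}\cdot\frac{N}{(\log_2N)^{3/2}}.$$

**Proof.** *(1) Parameters.* Put

$$\ell=\lceil\log_2N\rceil,\qquad w=\lceil3\ell^{3/2}\rceil,\qquad m=6w+2,\qquad a=\lfloor\varepsilon n/3\rfloor,$$

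and let $q$ be the largest odd integer with $q(m+1)\le n$. For large $n$, Lemma 3 applies and provides $T$. Set $M=\lfloor T/3\rfloor-1$. Then $M<N\le2^\ell$ and, as $n\to\infty$,

$$M\ge(1-o(1))\frac{\varepsilon N}{162(\log_2N)^{3/2}}. \tag{15}$$

*(2) Encoding a walk.* Index the nonterminal vertices of $\Gamma(m,T)$ by $(i,t)$, with $-3w\le i\le3w+1$ and $-1\le t\le T-2$. For $y\in\{0,1\}^{2M}$, define $\phi_0=0$ and

$$\phi_{3(l-1)+d}=3S_{l-1}+ds_l\qquad(1\le l\le M,\ \ 1\le d\le3).$$

Put $\phi_t=3S_M$ for $3M\le t\le T-3$. Consecutive values of $\phi$ differ by at most one. We call the following vertices *open*:

- both terminals and the vertex $(0,-1)$;
- the vertices $(i,t)$ with $0\le t\le T-3$ and $i-\phi_t\not\equiv2\pmod3$;
- the vertices $(i,T-2)$ with $i\equiv0\pmod6$.

Let $Z(y)$ be the union of the pixel sets assigned to open vertices, and let $D(y)$ be the corresponding matrix in Lemma 1.

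The residue of $\phi_t$ modulo $3$ depends on at most one $s_l$. Thus the membership of a pixel in $Z(y)$ depends on at most two bits. Each entry of $D(y)$ is therefore a polynomial of degree at most $4$ in $y$.

Let $Y$ be as in Lemma 2. We claim that, for $y\in Y$,

$$U\text{ and }V\text{ are connected within }Z(y)\iff S_M\text{ is even}. \tag{16}$$

Give each open vertex with $0\le t\le T-3$ the label $\lfloor(i-\phi_t)/3\rfloor$. For two adjacent such vertices, the values of $i-\phi_t$ differ by at most one, and neither is congruent to $2$ modulo $3$. Their labels are therefore equal.

The vertices with label $0$ are $(\phi_t,t)$ and $(\phi_t+1,t)$. They all lie in the strip because $y\in Y$, and they form a connected set. An open path from the first terminal enters the labeled vertices at $(0,0)$, which has label $0$. It can first reach the last cross-section only at $i=3S_M$ or $i=3S_M+1$. One of these two vertices is open exactly when $S_M$ is even. This proves (16).

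*(3) Detecting connectivity.* Remove the first $r$ and the last $r$ rows from each of $U$ and $V$, and call the resulting sets $U'$ and $V'$. Define the unit vector

$$g=\frac{\mathbf 1_{U'}-\mathbf 1_{V'}}{\sqrt{2|U'|}}.$$

The space $\ker(D(y)L)$ consists of the images that are constant on each connected component of $Z(y)$. If $U$ and $V$ lie in one component, then by (H1) the blur of every such image is constant on $U'\cup V'$. Hence $\Pi_{Z(y)}g=0$.

Otherwise, let $x$ equal $1$ on the component of $U$ and $-1$ on all other pixels. Then $x\in\ker(D(y)L)$, $\|Ax\|^2\le N$ and $\langle g,Ax\rangle=\sqrt{2|U'|}$. For large $n$, it follows that

$$\|\Pi_{Z(y)}g\|^2\ge\frac{2|U'|}N\ge1-\frac{a+2+4r}n\ge1-\frac\varepsilon2.$$

*(4) Conclusion.* The polynomial

$$p(y)=\tfrac12-\langle g,\mathcal R(D(y))g\rangle$$

has degree at most $4kB$. By Lemma 1, for every $y$ in the cube,

$$\Big|p(y)-\big(\tfrac12-\|\Pi_{Z(y)}g\|^2\big)\Big|\le\tfrac12-\varepsilon.$$

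In particular, $|p|\le1$ on the whole cube. For $y\in Y$, (16) and step (3) give $p(y)\ge\varepsilon$ when $S_M$ is even, and $p(y)\le-\varepsilon/2$ when $S_M$ is odd. Lemma 2 with $\delta=\varepsilon/2$ yields $4kB\ge\varepsilon M/3$. The theorem follows from (15), since $12\cdot162<2000$. □

**Remark 1.** The construction does not need the periodic edges. Lemma 2 and (16) therefore show that a polynomial approximating corner-to-corner connectivity in subgraphs of the $n\times n$ grid within $1/3$ has degree $\Omega(n^2/\log^{3/2}n)$. A quantum algorithm with $t$ queries has an acceptance probability of degree at most $2t$ [18]. This sharpens the query bound $\Omega(n^{2-\epsilon})$ of [19].

### 3.2. Connections to Existing Algorithms

Theorem 1 applies with $B=1$ to the following methods, for every image-independent choice of their parameters.

(i) Scalar metrics give PDFP$^2$O [3–5] and its version with dynamic stepsizes [8].

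(ii) A scalar $P_j$ with $Q_j=A^*A+\zeta_jL^*L$ gives the FFT-based methods in [1,7]. The theorem also covers any cycling of $\zeta_j$, and any multilevel or learned metric $Q_j$ that is fixed before the image is seen.

(iii) The proof uses (3) only through (9) and stationarity at $b=b^0$. It thus applies to any method that alternates $k$ evaluations of $\operatorname{prox}^{P_j}_{h^*}$ with image-independent linear operations, provided that for $b=b^0$ the arguments are $z_j$ and the output is $x^0$. Examples are inertial versions of (3) with prescribed coefficients, Condat's method [24], and ADMM for the splitting $y=Lx$ with exact linear solves and $y^0=Lx^0$.

A dual metric whose blocks are the rows and columns of the grid has $B=n$. For such metrics, Theorem 1 still requires $\Omega(n/\log^{3/2}n)$ iterations for fixed $\varepsilon$.

### 3.3. Convergence Rates

#### 3.3.1. Ergodic Convergence Rate

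For denoising, the ergodic estimate with constant scalar metrics already matches Theorem 1 up to the logarithmic factor.

**Theorem 2.** *Consider (2) with anisotropic TV and (H1). Let $Q_j=2NI$, $P_j=\frac9{2N}I$ and $\rho_j=1$. For all $b^0$, $b$ and $u^0\in\Omega(b^0)$,*

$$\|A(\bar x^k-x^*(b))\|\le\frac32\|A^{-1}\|\sqrt{\frac Nk}\;\|b-b^0\|.$$

*Consequently, for $A=I$ and large $n$, the least length $k_*$ of a schedule with diagonal dual metrics and $E\le\frac14$ satisfies*

$$\frac{N}{32000(\log_2N)^{3/2}}\le k_*\le36N.$$

**Proof.** Let $v^*$ be the dual solution for $b$ nearest to $v^0$, and regard $\Delta v=v^*-v^0$ as a flow on the grid. Every $v$ in the box with $L^*v=L^*v^*$ is also a dual solution, because $\langle v,Lx^*\rangle=h(Lx^*)$.

The flow $\Delta v$ has no directed cycle. Otherwise, subtracting a small circulation from $v^*$ would preserve $L^*v^*$, keep each coordinate between those of $v^0$ and $v^*$, and reduce the distance to $v^0$. Hence $\Delta v$ decomposes into paths of total value $\frac12\|L^*\Delta v\|_1$, and

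$$\|\Delta v\|_\infty\le\tfrac12\sqrt N\,\|L^*\Delta v\|.$$

There are $2N$ edges and $\|A\|\le1$, so (4) gives

$$\|\Delta v\|^2\le\frac{N^2}2\|\Delta b-A\Delta x\|^2. \tag{17}$$

By (5), (8) with $\beta=1$, and (17),

$$k\|A(\bar x^k-x^*)\|^2\le2N\|\Delta x\|^2+\frac{9N}4\|\Delta b-A\Delta x\|^2\le\frac{9N}4\|A^{-1}\|^2\|\Delta b\|^2.$$

The last step uses (6) and $\|A^{-1}\|\ge1$. The lower bound on $k_*$ is Theorem 1 with $\varepsilon=\frac14$. □

For general separable penalties, a simpler construction gives bounds without logarithms and from the starting point $u^0=0$. Let $H=\mathbb R^M$ with $M\ge3$, or $H=\ell^2$. For each pair of consecutive coordinates, give $L$ two rows, and define

$$(Lx)_{i,\pm}=\tfrac12(x_i\mp x_{i+1}),\qquad f(x)=\tfrac12\|x-e_1\|^2.$$

Then $\|L\|=\beta=1$. For $\tau\ge0$ and signs $\sigma=(\sigma_i)$, define the separable function $h_\sigma$ by

$$h_\sigma^*(v)=\begin{cases}\frac\tau2\|v\|^2,&\text{if }v_{i,-\sigma_i}=0\text{ for all }i,\\+\infty,&\text{otherwise.}\end{cases}$$

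Let $\hat x$ be the primal solution when all signs are $+1$. The schedule may depend on $f$, $L$ and $\tau$, but it is fixed before $\sigma$ is chosen.

**Lemma 4.** *For every schedule of length $k$ with diagonal dual metrics, there is $\sigma$ such that the output from $u^0=0$ satisfies*

$$\|X-x^*\|^2\ge\sum_{i\ge k+2}\hat x_i^2.$$

*The norms $\|x^*\|$ and $\|v^*\|$ do not depend on $\sigma$.*

**Proof.** Changing the signs of coordinates and exchanging rows of $L$ reduces the problem to the one with all signs $+1$. This proves the last assertion and shows that $x_i^*=\sigma_1\cdots\sigma_{i-1}\hat x_i$.

We may assume that $\dim H\ge k+2$. Choose $\sigma_1,\dots,\sigma_{k+1}$ independently and uniformly, and set the other signs to $+1$. The proximity operator multiplies coordinate $(i,\pm)$ by

$$\frac{1\pm\sigma_i}2\cdot\frac{\omega}{\omega+\tau},$$

where $\omega$ is the corresponding diagonal entry of $P_j$. Hence $X$ is a polynomial of degree at most $k$ in $\sigma$, and $\mathbb E[\sigma_1\cdots\sigma_{k+1}X]=0$. For $i\ge k+2$, this gives $\mathbb E(X_i-x_i^*)^2\ge\hat x_i^2$. Summing over $i$ and choosing the worst $\sigma$ completes the proof. □

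**Theorem 3.** *Let $\tau=0$ and $M=2k+2$. For every schedule of length $k$ with diagonal dual metrics, there is $\sigma$ such that the output from $u^0=0$ satisfies, for every $v$,*

$$K(v^*,X)-K(v,x^*)\ge\frac1{8(k+1)}\ge\frac{\|L\|\,\|x^0-x^*\|\,\|v^0-v^*\|}{10(k+1)}.$$

**Proof.** When all signs are $+1$, the penalty forces all coordinates to be equal. Thus $\hat x_i=1/M$, and $L^*v^*=e_1-\hat x$ gives $v^*_{i,+}=2(1-i/M)$. Therefore $\|x^*\|^2=1/M$ and $\|v^*\|^2\le4M/3$. By Lemma 4 and (5) with $A=I$, the gap is at least $(k+1)/(2M^2)=1/(8(k+1))$. Finally, $\|x^*\|\|v^*\|\le2/\sqrt3<10/8$. □

On the same instances, (8) with $\gamma=1/M$ and $\omega=2/M$ gives a gap of at most $2/k$. Schedules of this kind can therefore improve the ergodic bound only by a constant factor.

#### 3.3.2. Linear Convergence Rate

For $\tau>0$, the function $h_\sigma^*$ is $\tau$-strongly convex. This is the setting of assumptions (A5) and (A6) of [1].

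**Theorem 4.** *Let $\tau>0$, $H=\ell^2$ and $\eta_\tau=(\sqrt{1+\tau}-\sqrt\tau)^2$. For every schedule of length $k$ with diagonal dual metrics, there is $\sigma$ such that the output from $u^0=0$ satisfies*

$$\|X-x^*\|\ge\eta_\tau^{\,k+1}\|x^0-x^*\|.$$

**Proof.** The vector $\hat x$ minimizes

$$\frac12\|x-e_1\|^2+\frac1{8\tau}\sum_{i\ge1}(x_i-x_{i+1})^2.$$

Since $(1-\eta_\tau)^2=4\tau\eta_\tau$, the optimality equations are solved by $\hat x_i=(1-\eta_\tau)\eta_\tau^{\,i-1}$. The claim follows from Lemma 4. □

For $Q=\gamma^{-1}I$, $P=\omega I$ and $\rho=1$, with $0<\gamma<\min\{2,\omega\}$, Lemma 3 of [1] gives the contraction factor

$$\max\big\{|1-\gamma|,\ (1+2\tau/\omega)^{-1/2}\big\}$$

on these instances. With $\gamma=\sqrt\tau$ and $\omega=\sqrt\tau+\tau$, this equals $1-\sqrt\tau+O(\tau)$, while $\eta_\tau=1-2\sqrt\tau+O(\tau)$. As $\tau\to0$, the schedules in Theorem 4 can thus reduce the worst-case number of iterations per digit of accuracy by a factor of at most $2+o(1)$.

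Theorem 1 also limits any extension of the linear rate in [1] to the TV model.

**Corollary 1.** *Consider anisotropic TV denoising. Suppose that an image-independent sequence $(P_j,Q_j,\rho_j)$ with diagonal $P_j$ satisfies*

$$\|x^k-x^*(b)\|\le C\eta^k\operatorname{dist}(u^0,\Omega(b))$$

*for all $b$, $u^0$ and $k$, where $C\ge1$ and $\eta\in(0,1)$ may depend on $n$ and $\mu$. Then, as $N\to\infty$,*

$$1-\eta=O\Big(\frac{\log(CN)\,\log^{3/2}N}{N}\Big),$$

*with an absolute implied constant.*

**Proof.** For $u^0\in\Omega(b^0)$, (6) and (17) give $\operatorname{dist}(u^0,\Omega(b))\le N\|b-b^0\|$. The schedule with output $x^k$ therefore has $E\le CN\eta^k$. This is at most $\frac14$ for $k=\lceil\log(4CN)/\log(1/\eta)\rceil$. Apply Theorem 1 and use $1-\eta\le\log(1/\eta)$. □

## 4. Further Examples

For isotropic TV, the threshold $1/2$ cannot be crossed, even with dense dual metrics.

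**Theorem 5.** *Consider (2) with isotropic TV, $n\ge3$, $\mu>0$ and invertible $A$. Every schedule satisfies $E(\mathcal S)\ge\frac12$. For each length $k\ge1$, the infimum of $E$ is exactly $\frac12$.*

**Proof.** Let $\xi$ be an image with $(L\xi)_{ij}\ne0$ at every pixel. For $t>0$, put

$$x^0=t\xi,\qquad v^0=\nabla h(Lx^0),\qquad b^0=Ax^0+(A^*)^{-1}L^*v^0.$$

Then $u^0\in\Omega(b^0)$. The function $h$ is smooth near $Lx^0$, with Hessian $\Theta(t\Sigma)^{-1}\Theta^*$ at that point. Here $\Sigma=\operatorname{diag}(\|(L\xi)_{ij}\|/\mu)$, and $\Theta$ is the $2N\times N$ block-diagonal matrix whose blocks are the unit vectors $(L\xi)_{ij}/\|(L\xi)_{ij}\|$ rotated by $\pi/2$.

Apply the implicit function theorem to $v=\nabla h(P_j(z-v))$ and to the optimality equation of (2). The Jacobians of the proximity operator and of $b\mapsto Ax^*(b)$ are, respectively,

$$J_j=\Theta(t\Sigma+\Theta^*P_j\Theta)^{-1}\Theta^*P_j,\qquad
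\Big(I+t^{-1}(A^*)^{-1}L^*\Theta\Sigma^{-1}\Theta^*LA^{-1}\Big)^{-1}.$$

As $t\to0$, the matrix (9) tends to a limit $R_\xi$ that is continuous in $\xi$, because $\Theta^*P_j\Theta$ is positive definite. The second Jacobian tends to the orthogonal projector $\Pi_\xi$ onto $A\mathcal K_\xi$, where

$$\mathcal K_\xi=\ker(\Theta^*L)=\{x:(Lx)_{ij}\in\mathbb R\,(L\xi)_{ij}\text{ for all }i,j\}.$$

Hence $\|R_\xi-\Pi_\xi\|\le E(\mathcal S)$.

Take $\xi_{ij}=i$ for $0\le i,j<n$. Then $\mathcal K_\xi$ consists of the images that are constant on each row, and has dimension $n$. For $0<\delta<1$, let $\xi^\delta$ be obtained by adding $\delta$ at the pixels $(0,0)$ and $(1,0)$. All its vertical differences are nonzero, and $\mathcal K_{\xi^\delta}$ is defined by

$$x_{i,j+1}=(1-c_{ij})x_{ij}+c_{ij}x_{i+1,j},\qquad c_{ij}=\frac{\xi^\delta_{i,j+1}-\xi^\delta_{ij}}{\xi^\delta_{i+1,j}-\xi^\delta_{ij}}.$$

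Suppose that such an $x$ has $x_{i0}=0$ for $1\le i<n$. Rows $2,\dots,n-1$ vanish because $c_{ij}=0$ there, and then row $1$ vanishes by the recursion. In row $0$, the only nonzero coefficients are $c_{00}=-\delta$ and $c_{0,n-1}=\delta$. Going once around that row gives $x_{00}=(1-\delta^2)x_{00}$, so $x=0$. Thus $\dim\mathcal K_{\xi^\delta}\le n-1$.

Orthogonal projectors of different ranks are at distance one. Therefore

$$1=\|\Pi_\xi-\Pi_{\xi^\delta}\|\le2E(\mathcal S)+\|R_\xi-R_{\xi^\delta}\|.$$

Letting $\delta\to0$ gives $E(\mathcal S)\ge\frac12$. The first step described after (7), with output $\tilde x^1$, shows that the infimum is $\frac12$. □

The next two examples explain the restrictions in Theorem 1. Both concern denoising at the starting points constructed in Lemma 1, with output $\tilde x^1$.

**Example 1** (an image-dependent metric). Let $P_0=I$ and $Q_0^{-1}=\Pi_Z+\delta(I-\Pi_Z)$ with $\delta>0$. The Jacobian of the output is $Q_0^{-1}-Q_0^{-1}L^*DLQ_0^{-1}$. Since $DL\Pi_Z=0$, it tends to $\Pi_Z$ as $\delta\to0$. A metric that knows the flat regions makes the local error arbitrarily small in one step. This is consistent with the gains from active-set preconditioning reported in [12].

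**Example 2** (a dense dual metric). Let $Q_0=I$ and $P_0=LL^*+\delta I$. The Jacobian of the output is $I-L^*(DP_0D)^\dagger L$, which also tends to $\Pi_Z$. This metric does not depend on the image, but its proximity step is itself a regularized dual denoising problem on the whole grid.

## 5. Conclusions

For anisotropic TV denoising with diagonal dual metrics, the best image-independent version of Rv_PDFP$^2$O needs between $\Omega(N/\log^{3/2}N)$ and $O(N)$ iterations to reach a fixed local error ratio in $(0,\frac12)$. The upper bound is attained with constant scalar stepsizes and no relaxation. Dense primal metrics, their variation, relaxation and averaging can therefore gain at most a factor $O(\log^{3/2}N)$ in this measure. For isotropic TV, no image-independent schedule reaches a ratio below $1/2$.

The TV lower bounds concern worst-case images and warm starts. They restrict estimates that hold for all starting points, as those in [1] do. They do not exclude gains on typical images, or grid-independent bounds for a fixed accuracy in the objective such as those in [10]. Theorem 1 is also asymptotic, and its constant is too small to be informative at the image sizes used in [1]. We do not know whether its logarithmic factor can be removed, or whether it remains true when scalar stepsizes are chosen adaptively from the iterates.
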